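# Losing Reviewers Is Duplicating Papers: The Exact Worst Case of Random Reviewer Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A conference that gives a fraction $\beta$ of its papers additional reviews, in a second phase or in an experiment, has to hold some reviewers back. Jecmen et al. proposed choosing them uniformly at random, and compared this random split with an oracle that knows which papers will need the additional reviews. The split faces reviewers who disappear at random, while the oracle faces papers whose demand rises at random. We ask how these two kinds of randomness are related. First, we prove that they are exactly interchangeable. For every similarity matrix, the best assignment of a random set of reviewers has the same expected mean similarity as the best assignment of *all* reviewers under uniformly random positive paper loads. Second, we use this identity to determine the worst-case ratio of random split to the oracle, for every conference size, every $\beta$ and all paper loads, when each reviewer takes one paper. With equal paper loads in the two stages, the ratio is at least $1-\beta/(1+\beta)^2\ge 3/4$, and with unit loads this value is its limit. Third, we show that no split made without the similarities has a better limiting guarantee. We also find the exact worst case when second-stage papers are correlated and $1/\beta$ is an integer.

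## 1 Introduction

Conferences usually assign reviewers by maximizing total reviewer-paper similarity subject to load constraints. If a fraction $\beta$ of the papers will receive further reviews, then some reviewers must be saved for them. Jecmen et al. [1] formulated this two-stage paper assignment problem and proposed *random split*: save a uniformly random set of reviewers, then optimize each stage separately. Their benchmark is an *oracle* that sees the second-stage papers in advance and optimizes both stages together. They showed that random split performs well on conference data, that it is near-optimal under two conditions on the similarity matrix, and that it can lose a constant amount in general. Two features of their model motivate this work.

**Motivation 1: Two kinds of randomness.** The oracle keeps every reviewer and sees the demand of random papers go up. The first stage of a random split keeps demand fixed and sees random reviewers removed. Both changes set off chains of reassignments. However, a removed reviewer breaks every chain that would have passed through them, and an extra review does not. It is therefore unclear whether the flexibility that helps the oracle is of any use to random split.

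**Motivation 2: A guarantee without conditions.** Program chairs often commit to a split before they can check any condition on the similarities. A simple guarantee comes from fixing an optimal one-stage assignment and keeping the pairs that survive the split. With unit loads, this bounds the loss by a $2\beta/(1+\beta)^2$ fraction of the oracle's value. That argument makes no use of reassignment.

**Problem outline.** We look for an exact relation between the two kinds of randomness. We then ask for the smallest possible ratio, over all similarity matrices, between the expected similarity of random split and that of the oracle. Table 1 gives some of the answers.

| Setting | $\beta=0.1$ | $\beta=0.25$ | $\beta=0.5$ | $\beta=1$ |
|---|---|---|---|---|
| Unit loads (Theorem 2) | 0.917 | 0.840 | 0.778 | 0.750 |
| Two reviews per stage (Theorem 2) | 0.918 | 0.850 | 0.827 | 0.813 |
| Three reviews per stage (Theorem 2) | 0.918 | 0.850 | 0.833 | 0.844 |
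| Unit loads, correlated second stage (Theorem 4) | 0.893 | 0.806 | 0.753 | 0.750 |
| Reviewer load at least two (Proposition 1) | 0.835 | 0.680 | 0.556 | 0.500 |

*Table 1: Worst-case ratio of random split to the oracle as the conference grows, rounded to three decimals.*

**Contributions.** We obtain four results.

First, we prove an identity that turns randomly missing reviewers into random paper loads (Section 4). It shows that each stage of a random split is itself an oracle, facing less even loads than the true one.

Second, we determine the worst-case ratio exactly (Section 5.1). It is always attained by a matrix in which only one paper has any suitable reviewers. With unit loads, the limiting worst-case loss is half of the simple bound above.

Third, we show that this limiting guarantee is the best possible for splits that do not look at the similarities (Section 5.2). For small $\beta$, even the optimal split improves it only by a lower-order term.

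Fourth, we determine how the ratio changes when second-stage papers are correlated, and when reviewers with larger loads are split as whole people (Section 6). For small $\beta$, the worst-case loss rises from about $\beta$ to about $(1+1/e)\beta$ and $2\beta$ respectively.

## 2 Related Work

The model is due to Jecmen et al. [1]. With unit loads and $\beta=1$, the first step in the proof of their Theorem 6 already gives the ratio $3/4$. The same ratio follows from the analysis of random allocation in submodular welfare [2]. In that case the oracle faces no randomness. For $\beta<1$ the oracle adapts to the second-stage papers, and we know of no earlier tight bound. Dhull et al. [3] find exact worst-case ratios for a different split, which partitions authors together with their submissions to obtain strategyproofness.

Work on two-stage matching [4, 5, 6] designs algorithms that inspect the graph before making first-stage decisions. Random split uses no such information, and its guarantee relies on both stages having the same similarities. Matchings with randomly missing vertices have also been studied with the different aim of finding sparse subgraphs that preserve their value [7, 8].

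Our identity is closest to results in polyhedral combinatorics. Postnikov [9] showed that the trees in a triangulation of a bipartite root polytope are determined by their degree vectors on either side. Oh [10] used these ideas to match the bases of a transversal matroid with lattice points. In our terms, he counts the reviewer sets that can cover all papers in an unweighted graph by counting feasible load vectors. Our bijection is of the same kind, but it is weighted and preserves the paper assigned to a chosen reviewer.

The sum of matchings in our Theorem 1 was studied by Sturmfels and Zelevinsky [11], and Loho and Smith [12] relate such matchings to assignments with prescribed loads. A classical continuous analogue expresses the integral of all transportation polytopes through the square minors of a matrix [13, 14]. We have not found Theorem 1 stated in this literature. In the limit of infinitely many reviewers, its random loads become Dirichlet weights. Such weights appear in recent work on Euclidean random matching [15], and we claim no novelty for that limit.

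We also use Shapley's theorem that assignment values are submodular [16], and standard sampling arguments for submodular functions [17, 18].

## 3 Problem Formulation

There are $n$ papers $\mathcal P$, $m$ reviewers $\mathcal R$, and similarities $S\in[0,1]^{m\times n}$. Fix $\beta\in\{1/n,\dots,1\}$. Every paper needs $\ell_1\ge1$ reviews in stage one. A uniformly random set $\mathcal P_2$ of $\beta n$ papers needs $\ell_2\ge1$ more reviews each in stage two. Unless stated otherwise, each reviewer takes one paper and $m=(\ell_1+\beta\ell_2)n$. The theory in [1] concerns the case $\ell_1=\ell_2=1$, which we call *unit loads*.

Write
$$q=\frac{\beta\ell_2}{\ell_1+\beta\ell_2},\qquad a=1-q .$$
If $\ell_1=\ell_2$, then $q=\beta/(1+\beta)$ and $aq=\beta/(1+\beta)^2$.

Random split saves a uniformly random set $\mathcal R_2$ of $qm$ reviewers, independently of $\mathcal P_2$. Let $Q$ be the mean similarity over all reviews when each stage is assigned optimally from its own reviewers. Let $Q^*$ be the optimal mean similarity when reviewers may be divided after seeing $\mathcal P_2$. The *worst-case ratio* is the infimum of $\mathbb EQ/\mathbb EQ^*$ over nonzero $S$.

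For a vector $d\in\mathbb R_{\ge0}^n$ of paper loads, define the value of using all reviewers as
$$V(d)=\max\Big\{\langle S,x\rangle:\ x\ge0,\ \ \sum_p x_{rp}\le1\ \ \forall r,\ \ \sum_r x_{rp}\le d_p\ \ \forall p\Big\}.$$
For integer $d$ there is an integral optimum. If also $\sum_p d_p=m$, then some integral optimum meets every load exactly, because $S\ge0$. Writing $\mathbf 1_X$ for the indicator vector of $X$, we have
$$mQ^*=V(\ell_1\mathbf 1+\ell_2\mathbf 1_{\mathcal P_2}).\tag{1}$$

## 4 Random Split Is an Oracle

In (1), all of the randomness is in the paper loads. We now put random split in the same form.

### 4.1 An Identity

Consider any real $m\times k$ similarity matrix $S$, with $1\le k\le m$. For a set $A$ of $k$ reviewers, let $M_A\in\{0,1\}^{m\times k}$ be an optimal perfect matching of $A$ to the $k$ papers. Let $\mathcal D$ be the set of *compositions* of $m$ into $k$ parts, that is, vectors of $k$ positive integers with sum $m$. For $d\in\mathcal D$, let $N_d\in\{0,1\}^{m\times k}$ be an optimal assignment of all $m$ reviewers in which paper $p$ receives exactly $d_p$ of them.

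**Theorem 1.** *For every $S$,*
$$\sum_{|A|=k}\langle S,M_A\rangle=\sum_{d\in\mathcal D}\langle S,N_d\rangle .$$
*If the entries of $S$ are linearly independent over the rationals, then $\sum_A M_A=\sum_d N_d$ as matrices.*

For two papers this can be seen directly. Sort the reviewers by decreasing $S_{r1}-S_{r2}$. The $i$-th reviewer gets paper 1 in $m-i$ of the pairs $A$, and also under $m-i$ of the compositions. With more papers, no such ordering is available.

*Proof sketch.* Fix a reviewer $r$ and a set $A\ni r$. We price the papers so that, whichever paper $r$ takes, the other members of $A$ can cover the rest with their favorite papers. Letting everyone outside $A$ also take a favorite paper produces a composition $d$, and $r$ gets the same paper in $M_A$ and $N_d$. The map $A\mapsto d$ is injective, and its domain and codomain have the same size. ∎

Appendix B.1 gives the details.

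To apply the identity, define two random load vectors. For $d^{(1)}$, draw a uniform composition of $m$ into $\ell_1n$ parts, and give each paper the sum of its own $\ell_1$ consecutive parts. For $d^{(2)}$, draw a uniform composition of $m$ into $\ell_2\beta n$ parts. Give each paper in $\mathcal P_2$ the sum of $\ell_2$ parts in the same way, and give the other papers zero.

**Corollary 1.** *Under random split, the expected mean similarity within stage $i$ is $\mathbb EV(d^{(i)})/m$. Consequently,*
$$m\,\mathbb EQ=a\,\mathbb EV(d^{(1)})+q\,\mathbb EV(d^{(2)}).\tag{2}$$
*This holds for any distribution of $\mathcal P_2$ on sets of size $\beta n$ that is independent of the split. With unit loads and uniform $\mathcal P_2$, we also have*
$$m\,\mathbb EQ^*\ \ge\ \mathbb EV(d^{(1)})\ \ge\ \mathbb EV(d^{(2)}).$$

The proof is in Appendix B.2.

### 4.2 Interpretation of Results

With unit loads, the oracle and the first stage of random split can be viewed as solving the same problem: assign every reviewer, with $\beta n$ extra reviews placed at random. The oracle's extra reviews form a uniform *set* of papers. Those of random split form a uniform *multiset*, so some papers receive several. The second stage corresponds to loads that are less even still.

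Thus, on every matrix, the expected suboptimality of random split is exactly the cost of uneven paper loads. The last inequality in Corollary 1 also matters for experiments. In expectation, the smaller experimental group never has more expertise per review than the control group.

## 5 The Worst Case

Equations (1) and (2) evaluate one concave function at three random load vectors. This allows an exact comparison.

### 5.1 Theoretical Bounds

Let $S^{(j)}$ be the matrix with $j$ ones in its first column and zeros elsewhere. Let $X_j$ be the number of those $j$ reviewers who land in $\mathcal R_2$, which is a hypergeometric random variable. For $\ell_1\le j\le\ell_1+\ell_2$, the ratio of random split to the oracle on $S^{(j)}$ is
$$\rho(j)=\frac{\mathbb E\min(j-X_j,\ell_1)+\beta\,\mathbb E\min(X_j,\ell_2)}{\ell_1+\beta(j-\ell_1)} .$$

**Theorem 2.** *For all $n,\beta,\ell_1,\ell_2$, the worst-case ratio of random split is exactly*
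$$\min\{\rho(\ell_1),\ \rho(\ell_1+\ell_2)\}.$$
*In particular, if $\ell_1=\ell_2$, then every similarity matrix satisfies*
$$\mathbb EQ\ \ge\ \Big(1-\frac{\beta}{(1+\beta)^2}\Big)\mathbb EQ^* .$$
*With unit loads and fixed $\beta$, the worst-case ratio converges to $1-\beta/(1+\beta)^2$ as $n\to\infty$.*

*Proof sketch.* Write the oracle's expected total as $W+G$, where $W$ is the optimal value of the first stage alone and $G$ is the gain from the extra reviews. We cut each load vector in (2) into two corresponding layers. Concavity and submodularity bound their values below by multiples of $W$ and $G$ that do not depend on $S$. Since $0\le G\le(\beta\ell_2/\ell_1)W$, it suffices to check the two endpoints. These are realized, with equality throughout, by $S^{(\ell_1)}$ and $S^{(\ell_1+\ell_2)}$. ∎

Appendix B.3 gives the details. Since $Q^*\le1$, the theorem also bounds the expected additive suboptimality studied in [1] by $\beta/(1+\beta)^2$.

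### 5.2 Comparison with Other Splits

When there are spare reviewers, a conference can also choose how many to save. Saving the proportional fraction $q$, as in the experiments of [1], turns out to be asymptotically the best choice in the worst case.

**Theorem 3.** *Suppose that loads are unit.*

*(a) If $m\ge(1+\beta)n$ and $\mathcal R_2$ is a uniform set of size $qm\in\mathbb Z$, then every $S$ satisfies*
$$\mathbb EQ\ge(1-aq)\Big(1-\frac1{2\sqrt{\beta n}}\Big)\mathbb EQ^* .$$

*(b) If $m\ge(1+\beta)n$ and $\mathcal R_2$ has any distribution over feasible sets that is independent of $S$ and $\mathcal P_2$, then some nonzero $S$ satisfies*
$$\mathbb EQ\le\Big(1-aq+\frac1{4(m-1)}\Big)\mathbb EQ^* .$$

*(c) If $m=(1+\beta)n$, $\beta\le1/4$ and $n\ge\lceil2/\sqrt\beta\rceil$, then there is a nonzero $S$ on which every fixed feasible $\mathcal R_2$ satisfies*
$$\mathbb EQ\le\big(1-q(1-2\sqrt\beta)\big)\mathbb EQ^* .$$

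*Proof sketch.* Part (a) follows from Theorem 2 after adding papers of similarity zero. For (b), we place two suitable reviewers for one paper at random positions in the pool. For (c), we arrange reviewers and papers along a path with one spare reviewer. The oracle can shift the spare review to any paper on the path, whereas a saved reviewer can reach only two. ∎

Appendix B.4 gives the details.

### 5.3 Interpretation of Results

Theorem 2 says that no pattern of competition among papers is worse for random split than an isolated paper with few suitable reviewers. Its guarantee is available before anything is known about the submissions. For example, in this model an experiment that duplicates the reviews of 10% of the papers keeps at least 91.7% of the oracle's expected similarity.

For small $\beta$, random split loses at most a fraction $\beta$. By Theorem 3(c), even the best split can lose a fraction $\beta-O(\beta^{3/2})$. Almost all of the worst-case loss in this regime is therefore the price of not knowing $\mathcal P_2$.

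## 6 Correlated Papers and Larger Reviewer Loads

We now vary two assumptions of the model. Throughout this section, $\ell_1=\ell_2=1$.

### 6.1 Theoretical Bounds

Papers need not advance to the second stage as a uniform set. For example, each subject area may have a quota. The next theorem allows arbitrary correlations, provided that all papers are equally likely to advance.

**Theorem 4.** *Let $\beta=1/t$ for an integer $t\ge1$. Let $\mathcal P_2$ be any random set of size $\beta n$, independent of the split, that contains each paper with probability $\beta$. Then every $S$ satisfies*
$$\mathbb EQ\ge\Big(1-aq\,(a+a^t)-\frac1{8\beta n}\Big)\mathbb EQ^* .$$
*There are instances with $\mathbb EQ^*=1$ and $\mathbb EQ\to1-aq(a+a^t)$ as $n\to\infty$.*

*Proof sketch.* Equation (2) still holds. An edge-coloring argument bounds the oracle's gain by the average gain over some partition of the papers into $t$ sets. The papers with $d^{(1)}_p\ge2$ form a uniform set, which collects nearly a $1-a^t$ fraction of this average. The tight instance has areas of $t$ papers, each with $t$ specialists, one generalist and a quota of one. ∎

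Appendix B.5 gives the details.

Next, let $\mathcal P_2$ be uniform and let each reviewer take $L\ge2$ papers, with $Lm=(1+\beta)n$ and $qm\in\mathbb Z$. As in the formulation of [1], the oracle may divide a reviewer's load between stages and may use the same reviewer-paper pair in both.

**Proposition 1.** *Saving $qm$ random reviewers has worst-case ratio exactly $1-2aq$. Saving a random fraction $q$ of the $Lm$ review slots has worst-case ratio at least $1-aq$.*

The proof is in Appendix B.6.

### 6.2 Interpretation of Results

As $\beta\to0$, the factor $a+a^t$ tends to $1+1/e$. Correlations among second-stage papers can thus raise the worst-case loss by about 37% in this limit. Splitting whole reviewers with larger loads doubles it. A two-phase process in which reviewers can serve in both phases recovers the unit-load guarantee by randomizing review slots.

## 7 Conclusion

Removing reviewers at random has the same expected effect on mean similarity as giving papers uniformly random positive loads. This identity puts random split and its oracle in a common form. It yields the exact worst-case ratio, which is decided by a single paper.

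Our results have several limitations. Theorem 2 assumes that each reviewer takes one paper. The tight example for larger reviewer loads lets the oracle use one pair twice. If that is forbidden, the guarantee $1-2aq$ remains valid against the weaker oracle, but we have not determined the exact ratio. Theorem 4 covers only integer values of $1/\beta$. Finally, the exact worst-case ratio of the best split, chosen with knowledge of $S$ but not of $\mathcal P_2$, remains open for $0<\beta<1$.

# Appendices

## A Concavity and Submodularity

We collect the standard facts used in the proofs.

**Lemma 1.**

*(a) $V$ is nondecreasing and concave, with $V(0)=0$. Hence $V(\lambda d)\le\lambda V(d)$ for $\lambda\ge1$.*

*(b) For nonnegative integer vectors $b\le b'$ and $h$,*
$$V(b+h)-V(b)\ge V(b'+h)-V(b').$$

*(c) Let $g$ be submodular with $g(\emptyset)=0$. If a random subset $X$ of a fixed set $Y$ contains each element with probability $\theta$, then $\mathbb Eg(X)\ge\theta g(Y)$.*

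*(d) The average of a submodular function over the sets of size $j$ is concave in $j$.*

*Proof.* Part (a) holds because feasible solutions can be averaged, and remain feasible when loads increase.

For (b), Shapley's theorem [16] states that the maximum weight of a bipartite matching is a submodular function of the set of available vertices on one side. Apply it with each unit of load represented by a copy of the paper.

For (c), order $Y$ and expand $g(X)$ as a sum of marginal values. The marginal of $y\in X$ given the earlier elements of $X$ is at least its marginal given all earlier elements of $Y$. Take expectations and sum.

For (d), add the elements in uniformly random order. By submodularity and symmetry, the expected marginal of the $j$-th element is nonincreasing in $j$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Both sums of optimal values are continuous in $S$. It therefore suffices to prove the matrix identity when the entries are linearly independent over the rationals. In that case distinct assignments have distinct values, so every optimal assignment below is unique. The case $k=1$ is immediate, so let $k\ge2$.

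Given prices $\pi\in\mathbb R^k$, call $p$ a *favorite* of reviewer $i$ if it maximizes $S_{ip}-\pi_p$. An assignment that gives each of its reviewers a favorite is optimal among assignments with the same reviewers and the same paper loads. This is because all of those assignments pay the same total price.

Fix a reviewer $r$. We construct a bijection $A\mapsto d(A)$, from the $k$-sets containing $r$ to $\mathcal D$, such that $r$ gets the same paper in $M_A$ and $N_{d(A)}$.

**Prices.** Let $B=A\setminus\{r\}$. Consider the transportation problem in which each reviewer in $B$ supplies one unit and each paper receives $(k-1)/k$ units. Take an optimal solution $x$ and optimal dual prices $\pi$ for the papers. By complementary slackness, $x_{ip}>0$ only if $p$ is a favorite of $i$.

A nonempty set $I\subseteq B$ sends $|I|$ units to its favorites, and each paper receives less than one unit. So $I$ has at least $|I|+1$ favorites in total. By Hall's theorem, for every paper $p$ there is a matching $H_p$ of $B$ onto the papers other than $p$ that uses only favorites.

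**The composition.** Give each reviewer outside $A$ a favorite at the prices $\pi$, and call this assignment $F$. Let $d(A)_p$ be one plus the load of $p$ in $F$. These numbers are positive and sum to $k+(m-k)=m$, so $d(A)\in\mathcal D$.

Let $p^*$ be a favorite of $r$. The matching $H_{p^*}\cup\{(r,p^*)\}$ uses only favorites, so it equals $M_A$. Its union with $F$ uses only favorites and has loads $d(A)$, so it equals $N_{d(A)}$. Thus $r$ gets $p^*$ in both.

**Injectivity.** For each $p$, the assignment $H_p\cup F$ uses only favorites. It is therefore the unique optimal assignment of all reviewers other than $r$ with loads $d(A)-\mathbf 1_{\{p\}}$. Hence $d(A)$ determines all $k$ of these assignments.

A reviewer outside $A$ gets the same paper in all of them. A reviewer in $B$ does not: if the reviewer gets paper $j$ in some $H_p$, then they get a different paper in $H_j$. So $d(A)$ determines $B$, and therefore $A$.

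**Counting.** There are $\binom{m-1}{k-1}$ sets $A\ni r$, and $|\mathcal D|=\binom{m-1}{k-1}$. The map is therefore a bijection. It follows that row $r$ of $\sum_AM_A$ equals row $r$ of $\sum_dN_d$. Since $r$ was arbitrary, the matrices are equal. ∎

### B.2 Proof of Corollary 1

Since $k\binom mk=m\binom{m-1}{k-1}$, Theorem 1 says that, for uniform $A$ and $d$,
$$\tfrac1k\,\mathbb E\langle S,M_A\rangle=\tfrac1m\,\mathbb E\langle S,N_d\rangle .$$
For stage one, apply this to the matrix with $\ell_1$ copies of each paper, so that $k=\ell_1n=am$. Copies of a paper are interchangeable. The optimal value with a given load on each copy is therefore $V$ evaluated at the summed loads, which are distributed as $d^{(1)}$.

For stage two, condition on $\mathcal P_2$ and use $\ell_2$ copies of each of its papers, so that $k=qm$. Weighting the stages by their sizes gives (2).

Now assume unit loads and uniform $\mathcal P_2$. Let $\bar V$ be the average of $V$ over permutations of its coordinates. The vectors $\mathbf 1+\mathbf 1_{\mathcal P_2}$, $d^{(1)}$ and $d^{(2)}$ are exchangeable, so $V$ and $\bar V$ have the same expectation on each. Since $\bar V$ is symmetric and concave, $\bar V(d)\le\bar V(d')$ whenever $d$ majorizes $d'$.

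Every integer vector with sum $m$ majorizes $\mathbf 1+\mathbf 1_{\mathcal P_2}$, whose entries differ by at most one. This gives the first inequality.

For the second, represent a uniform composition into $n$ parts by $n-1$ uniform cut points in $\{1,\dots,m-1\}$. Keeping $\beta n-1$ of them at random gives a uniform composition into $\beta n$ parts. Each deletion replaces two parts by their sum and a zero, which moves up in the majorization order. So $d^{(2)}$ can be coupled to majorize $d^{(1)}$. ∎

### B.3 Proof of Theorem 2

Define
$$W=V(\ell_1\mathbf 1),\qquad g(X)=V(\ell_1\mathbf 1+\ell_2\mathbf 1_X)-W,\qquad G=\mathbb Eg(\mathcal P_2).$$
By Lemma 1, $g$ is monotone and submodular, and $g(\emptyset)=0$. By (1), $m\,\mathbb EQ^*=W+G$. Jensen's inequality and Lemma 1(a) give
$$0\le G\le V\big((\ell_1+\beta\ell_2)\mathbf 1\big)-W\le\frac{\beta\ell_2}{\ell_1}W.\tag{3}$$

**Lemma 2.** *Let $d$ be an exchangeable random vector of nonnegative integers. Set $b_p=\min(d_p,\ell_1)$ and $h_p=\min(d_p-b_p,\ell_2)$. If $\sum_ph_p\le\beta\ell_2n$ always holds, then*
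$$\mathbb EV(d)\ge\frac{\mathbb Eb_1}{\ell_1}\,W+\frac{\mathbb Eh_1}{\beta\ell_2}\,G .$$
*Equality holds for $S^{(\ell_1)}$ and for $S^{(\ell_1+\ell_2)}$.*

*Proof.* By monotonicity and Lemma 1(b),
$$V(d)\ge V(b+h)\ge V(b)+\big[V(\ell_1\mathbf 1+h)-W\big].$$
For the first term, take an optimal solution for $W$ and scale its column $p$ by $b_p/\ell_1$. The result is feasible for $V(b)$. Hence $\mathbb EV(b)\ge(\mathbb Eb_1/\ell_1)W$.

For the second term, note that $h/\ell_2$ lies in the polytope $\{z\in[0,1]^n:\sum_pz_p\le\beta n\}$. Its vertices are the indicators of sets of size at most $\beta n$. So there is a random set $X$ with $|X|\le\beta n$ and $\mathbb E[\ell_2\mathbf 1_X\mid h]=h$.

Applying one independent uniform permutation to both $h$ and $X$ preserves these properties and the law of $h$. We may therefore assume that $X$ is uniform given its size. By concavity of $V$,
$$\mathbb EV(\ell_1\mathbf 1+h)-W\ge\mathbb Eg(X).$$
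A uniform set of size $j\le\beta n$ can be generated as a uniform $j$-subset of a uniform set of size $\beta n$. By Lemma 1(c), its expected $g$-value is at least $jG/(\beta n)$. Since $\mathbb E|X|=n\,\mathbb Eh_1/\ell_2$, the inequality follows.

For $S^{(\ell_1)}$, we have $V(d)=b_1$ and $(W,G)=(\ell_1,0)$. For $S^{(\ell_1+\ell_2)}$, we have $V(d)=b_1+h_1$ and $(W,G)=(\ell_1,\beta\ell_2)$. Both give equality. ∎

Both vectors in (2) are exchangeable and satisfy the hypothesis of Lemma 2. For $d^{(1)}$, every entry is at least $\ell_1$, so $\sum_ph_p\le m-\ell_1n=\beta\ell_2n$. For $d^{(2)}$, the vector $h$ has entries at most $\ell_2$ and is supported on $\mathcal P_2$.

Hence there are numbers $\sigma,\tau$, not depending on $S$, such that
$$m\,\mathbb EQ\ge\sigma W+\tau G,$$
with equality for $S^{(\ell_1)}$ and $S^{(\ell_1+\ell_2)}$. By (3), the pair $(W,G)$ is a nonnegative combination of the pairs $(\ell_1,0)$ and $(\ell_1,\beta\ell_2)$ belonging to those two matrices. Therefore
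$$\sigma W+\tau G\ge\min\{\rho(\ell_1),\rho(\ell_1+\ell_2)\}\,(W+G),$$
and one of the two matrices attains the minimum.

Now let $\ell_1=\ell_2=\ell$. Then $q=\beta a$ and $a+q^2=1-aq$. Direct substitution gives
$$\rho(\ell)=a+\beta q\ge a+q^2 .$$
For $X=X_{2\ell}$, we have $\min(2\ell-X,\ell)=\ell-(X-\ell)^+$ and $\min(X,\ell)=X-(X-\ell)^+$. Since $\mathbb EX=2\ell q$, this gives
$$\rho(2\ell)=a+2q^2-\tfrac1\ell\,\mathbb E(X-\ell)^+ .$$
Group the $2\ell$ reviewers into $\ell$ pairs. The quantity $(X-\ell)^+$ is at most the number of pairs contained in $\mathcal R_2$, with equality when $\ell=1$. Each pair is contained in $\mathcal R_2$ with probability $q^2-aq/(m-1)$. Hence
$$\rho(2\ell)\ge1-aq+\frac{aq}{m-1},$$
with equality when $\ell=1$. This proves the remaining claims. ∎

### B.4 Proof of Theorem 3

**(a)** Let $\phi(j)$ and $\phi^*(j)$ be the expected total similarities of random split and the oracle when a uniform set of $j$ papers is in stage two. Here $|\mathcal R_2|=qm$ is held fixed, and review slots may be left empty. By submodularity and Lemma 1(d), both functions are nonnegative, nondecreasing and concave in $j$.

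Add $am-n$ papers of similarity zero. Theorem 2 applies to the resulting instance, which has $am$ papers and sends $qm$ of them to stage two. The number $J$ of original papers in stage two is hypergeometric, with mean $\beta n$ and variance at most $\beta n$. Thus
$$\phi(\beta n)\ge\mathbb E\phi(J)\ge(1-aq)\,\mathbb E\phi^*(J)\ge(1-aq)\,\frac{\mathbb E\min(J,\beta n)}{\beta n}\,\phi^*(\beta n).$$
The claim follows from $\mathbb E(\beta n-J)^+=\frac12\mathbb E|J-\beta n|\le\frac12\sqrt{\beta n}$.

**(b)** Give a uniformly random pair of reviewers similarity one with paper 1, and set all other similarities to zero. The oracle's expected total is $1+\beta$. For a fixed $\mathcal R_2$ of size $xm$, the split's expected total is
$$1-x^2+\beta\big(1-(1-x)^2\big)+(1+\beta)\frac{x(1-x)}{m-1}.$$
The expression $1-x^2+\beta(1-(1-x)^2)$ is maximized at $x=q$, where it equals $(1+\beta)(1-aq)$. Also $x(1-x)\le1/4$. Average over $\mathcal R_2$, and fix a pair whose value is at most the average.

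**(c)** Let $t=\lceil2/\sqrt\beta\rceil$. Label $t+1$ of the reviewers $0,\dots,t$. For $1\le p\le t$, give paper $p$ similarity one with reviewers $p-1$ and $p$. Set all other similarities to zero.

The oracle always obtains at least $t$. If some paper $p\le t$ is in $\mathcal P_2$, it obtains $t+1$: assign each reviewer $i<p$ to paper $i+1$, and each reviewer $i\ge p$ to paper $i$. Any two papers both lie in $\mathcal P_2$ with probability at most $\beta^2$. Bonferroni's inequality, together with the expected number of review slots on these $t$ papers, gives
$$t+\beta t-\tbinom t2\beta^2\ \le\ m\,\mathbb EQ^*\ \le\ (1+\beta)t .$$

Suppose that $\mathcal R_2$ contains $j$ of the labeled reviewers. Stage one obtains at most $\min(t,\,t+1-j)$, and stage two obtains at most $2\beta j$ in expectation. Since $2\beta\le1$, we get $m\,\mathbb EQ\le t+2\beta$. Therefore
$$m(\mathbb EQ^*-\mathbb EQ)\ge\beta t\Big(1-\frac{\beta(t-1)}2-\frac2t\Big)\ge\beta t(1-2\sqrt\beta)\ge q(1-2\sqrt\beta)\,m\,\mathbb EQ^* .\qquad∎$$

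### B.5 Proof of Theorem 4

Define $W$, $g$ and $G$ as in Appendix B.3, using the given distribution of $\mathcal P_2$. Inequality (3) uses only the marginals of $\mathcal P_2$, so it still holds.

**A partition that bounds the oracle.** The number $tV((1+\beta)\mathbf 1)$ is the value of a transportation problem with supplies $t$ and demands $t+1$. Since $tm=(t+1)n$, some integral optimum is a bipartite multigraph with exactly these degrees.

Split each paper into a vertex of degree $t$ and a vertex of degree one. By König's edge-coloring theorem, the edges decompose into $t$ matchings. Let $Y_i$ be the set of papers whose degree-one vertex is covered by matching $i$. The sets $Y_1,\dots,Y_t$ partition $\mathcal P$, and matching $i$ is feasible for $V(\mathbf 1+\mathbf 1_{Y_i})$. With (3), this gives
$$\bar g:=\frac1t\sum_{i=1}^tg(Y_i)\ \ge\ V((1+\beta)\mathbf 1)-W\ \ge\ G .$$
Order the sets so that $g(Y_1)\le\dots\le g(Y_t)$.

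**Sampling from the partition.** Let $Z$ contain each paper independently with probability $x$. Put $Z_i=Z\cap(Y_1\cup\dots\cup Y_i)$ and $\gamma_i=\mathbb Eg(Z_i)$, with $\gamma_0=0$. Condition on $Z_{i-1}$, and apply Lemma 1(c) to the marginal values of subsets of $Y_i$. Monotonicity then gives
$$\gamma_i-\gamma_{i-1}\ge x\,\mathbb E\big[g(Z_{i-1}\cup Y_i)-g(Z_{i-1})\big]\ge x\big(g(Y_i)-\gamma_{i-1}\big).$$
Unrolling this recursion and applying Chebyshev's sum inequality, we obtain
$$\mathbb Eg(Z)\ge\sum_{i=1}^tx(1-x)^{t-i}g(Y_i)\ge\psi(x)\,\bar g,\qquad\text{where }\psi(x)=1-(1-x)^t .$$
Take $x=j/n$. By Lemma 1(d) and Jensen's inequality, a uniform set of size $j$ has expected $g$-value at least $\mathbb Eg(Z)\ge\psi(j/n)\,G$.

**Stage one.** The set $X=\{p:d^{(1)}_p\ge2\}$ is uniform given its size $J$, and $V(d^{(1)})\ge W+g(X)$. The number of compositions with $J=j$ is
$$\binom nj\binom{m-n-1}{m-n-j}.$$
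So $J$ is hypergeometric, with mean $n(m-n)/(m-1)\ge qn$ and variance at most $n/4$. The function $\psi$ is nondecreasing and satisfies $\psi''\ge-t^2$ on $[0,1]$. Therefore
$$\mathbb EV(d^{(1)})\ge W+\mathbb E\psi(J/n)\,G\ge W+\Big(1-a^t-\frac{t^2}{8n}\Big)G .$$

**Stage two.** Let $X'=\{p:d^{(2)}_p\ge2\}$. Monotonicity and Lemma 1(b) give
$$V(d^{(2)})\ge V(\mathbf 1_{\mathcal P_2})+g(X').$$
Given $\mathcal P_2$, each of its papers lies in $X'$ with probability $(m-\beta n)/(m-1)\ge a$. Applying Lemma 1(c) to both terms gives
$$\mathbb EV(d^{(2)})\ge\beta W+aG .$$

**Total.** By (2),
$$m\,\mathbb EQ\ge(a+\beta q)W+a\Big(1+q-a^t-\frac{t^2}{8n}\Big)G .$$
By (3), it suffices to evaluate the ratio of the right side to $W+G$ at $G=\beta W$ and at $G=0$.

At $G=\beta W$, the ratio is $1-aq(a+a^t)-a^2t/(8n)$, which is at least the claimed bound.

At $G=0$, the ratio is $a+\beta q\ge1-aq$. This is also at least the claimed bound, because $a^t\ge q$. Indeed, $a^t=q$ when $t=1$, and $a^t>1/e>1/3\ge q$ when $t\ge2$.

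**Tightness.** Divide the papers into areas of size $t$. Each paper has its own specialist, and each area has one generalist who is suitable for all of its papers. These pairs have similarity one, and all others have similarity zero. Let $\mathcal P_2$ contain one uniform paper from each area. Then $Q^*=1$.

As $n\to\infty$, the stages of the $t+1$ reviewers in an area become independent. The area's expected total then tends to $at+a(1-a^t)$ in stage one and to $1-a^2$ in stage two. Dividing the sum by $t+1=1/q$, and using $tq=a$, gives $1-aq(a+a^t)$. ∎

### B.6 Proof of Proposition 1

Replace each reviewer by $L$ copies with load one. Since each paper needs one review per stage, this does not change the oracle's problem. Splitting review slots is random split on the new instance, so Theorem 2 gives the second claim.

For the first claim, let $W$ be the optimal total similarity of the first stage alone. By (3), applied to the copies, the oracle's expected total is at most $(1+\beta)W$.

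Fix an assignment attaining $W$. Each of its pairs is available in stage one with probability $a$, and in stage two with probability $\beta q$. Keep the available pairs and complete both stages arbitrarily. The ratio is then at least
$$\frac{a+\beta q}{1+\beta}=a^2+q^2=1-2aq .$$
If $S$ has a single nonzero entry, equal to one, then the oracle's expected total is $1+\beta$ and that of random split is $a+\beta q$. So the bound is attained. ∎
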